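# S-HIVE: Efficient Inference for Generalized Linear Models with Hidden Variables, without Orthogonality or Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden variables that drive both the covariates and the responses bias regression coefficients. The usual corrections require the coefficients to be sparse or orthogonal to the hidden effects. In generalized linear models (GLMs), the G-HIVE method of Lee and Ning (2025) assumes orthogonality and gives confidence intervals for an approximation of the parameter. We show that neither restriction is needed when the idiosyncratic noise of the covariates has independent non-Gaussian coordinates. Our method, S-HIVE (Score-based HIdden Variable adjusted Estimation), gives root-$n$ confidence intervals for any linear combination of the true coefficients of a response. It works with a single response and unknown latent distributions, whenever the number of covariates satisfies $\log^4 n\ll p\ll\sqrt n$. We also find the exact cost of the hidden variables. For identically distributed noise with standardized Fisher information $\mathcal I$, the efficiency relative to an oracle who observes them is $1-1/\mathcal I$ along the factor loadings, and one for each individual coefficient. We prove a matching local minimax bound. Under Gaussian noise, where $\mathcal I=1$, the bias cannot in general be removed.

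## 1 Introduction

Batch effects, population structure and environmental exposures are often unrecorded, and they tend to influence many measured variables at once. Two questions follow. Can the effects of the measured variables be recovered without assuming in advance that those effects have a special structure? If so, how much precision is lost by not recording the confounders?

We study these questions in the model of Lee and Ning (2025), with an intercept added. Given covariates $X\in\mathbb R^p$ and hidden variables $Z\in\mathbb R^K$, the responses $Y_1,\dots,Y_M$ are independent, and $Y_m$ has density

$$\exp\{y\eta_m-b(\eta_m)\},\qquad \eta_m=\alpha_m+\Theta_mX+B_mZ, \tag{1}$$

with respect to a fixed measure. The covariates follow the factor model

$$X=AZ+W, \tag{2}$$

where $W$ is independent of $Z$ and has identity covariance. We observe $n$ independent copies of $(X,Y)$, and the target is $\Theta$.

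Ignoring $Z$ produces a bias of order $p^{-1/2}$. G-HIVE reduces it to order $p^{-1}$, assuming that there are many responses and that $P_B\Theta=0$, where $P_B$ projects onto the columns of $B$. Because the remaining bias can exceed the standard error, its intervals cover a surrogate for $\Theta$. Under polynomial scaling, they are justified for $p\ll n^{1/3}$ and require at least $M\gg n^{3/4}$.

In this work, we use a different source of information, the shape of the distribution of $W$. A linear estimate of $Z$ is collinear with $X$, so it cannot separate $\Theta_mX$ from $B_mZ$. A nonlinear estimate differs from the linear one by only $p^{-1/2}$, but this is also the size of the part of $Z$ that is not linear in $X$. We use the difference as an instrument, and we remove the higher-order bias through an exact identity for moment generating functions.

Theoretically, we prove three results.

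1. If the $W_j$ are independent and non-Gaussian, $\Theta_mv$ has a root-$n$ asymptotically normal estimator for every unit vector $v$ (Theorem 1). The matrix $\Theta$ may be dense, no relation between $\Theta$ and $B$ is assumed, and $M$ is arbitrary.

2. If the $W_j$ share a law with Fisher information $\mathcal I$, the estimator attains the variance
$$\sigma_*^2=\sigma_{\rm or}^2+\frac{\|P_Av\|^2}{(\mathcal I-1)\,\mathbb E\,b''(\eta_m)}, \tag{3}$$
where $\sigma^2_{\rm or}$ is the efficient variance when $Z$ is observed (Theorem 2). When $Z$ has a regular density and $M=o(p)$, no estimator does better, even with $A$ and all latent distributions known (Theorem 3). Both theorems allow the noise laws to differ.

3. When $Z$ and $W$ are Gaussian, an error of order $\|P_Av\|/\sqrt p$ persists for all $n$ and $M$ (Proposition 1).

For a single coefficient, $\|P_Av\|^2=O(1/p)$, so hidden variables cost nothing asymptotically. The uncorrected bias of a coefficient is typically of order $1/p$. Thus $p\ll\sqrt n$ is the range in which it needs correcting.

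### 1.1 Related Literature

Surrogate variable methods separate primary from hidden effects by using many responses together with sparsity, negative controls or orthogonality (Leek and Storey, 2007; Wang et al., 2017; Bing et al., 2022). Their extensions to GLMs keep restrictions of this kind (Du et al., 2025; Lee and Ning, 2025). Ouyang et al. (2026) dispense with the factor model for $X$, but use sparse effects and many responses. For a single response, spectral and factor-adjusted methods assume sparse coefficients and enough covariates for the remaining confounding to be negligible (Guo et al., 2022; Ouyang et al., 2023).

Model (2) also underlies the deconfounder of Wang and Blei (2019). D'Amour (2019) showed that shared confounding alone does not identify causal effects, and Proposition 1 is a version of his Gaussian example. Grimmer et al. (2023) argued that factor adjustment does not improve on naive regression. Formula (3) quantifies what a nonlinear adjustment can achieve. Miao et al. (2023) obtain identification from auxiliary variables or null treatments. Kong et al. (2022) obtain it from a non-probit link, with Gaussian covariates, a scalar confounder and a known sign.

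Identification through non-Gaussianity is classical in linear models of fixed dimension (Reiersøl, 1950; Lewbel, 1997; Hoyer et al., 2008). Score functions of the noise also govern efficient independent component analysis (Chen and Bickel, 2006) and spike detection (Perry et al., 2018). Our construction borrows the identity of Kotlarski (1967), corrected estimating equations (Stefanski, 1989; Nakamura, 1990; Schennach, 2004), score matching (Cox, 1985; Hyvärinen, 2005) and a small pilot sample (Bickel, 1982). To our knowledge, both the bound (3) and its attainment with dense coefficients in growing dimension are new.

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $A_j$ for the $j$th row of $A$. The columns of $V\in\mathbb R^{p\times K}$ form an orthonormal basis of the column space of $A$, so that $P_A=VV^T$. We normalize $\mathbb E ZZ^T=I_K$, which gives $\Sigma_X=AA^T+I_p$.

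If a law $F$ has an absolutely continuous density $f$, its score is $\ell=-f'/f$ and its Fisher information is $\mathcal I(F)=\int\ell^2dF$. Otherwise $\mathcal I(F)=\infty$. For functions $h_j$, we write $h(W)=(h_j(W_j))_{j\le p}$. Constants $C$ do not depend on $n$, $p$ or $M$.

## 2 Informal Analysis of Parameter Identifiability

This section motivates the method. The proofs do not rely on its approximations. Fix $m$, drop it from $Y_m$, $\eta_m$ and $\alpha_m$, and put $\theta=\Theta_m^T$.

### 2.1 Model Setup and Background

For any $\gamma$ with $A^T\gamma=B_m^T$, we have $B_mZ=\gamma^T(X-W)$. Therefore

$$\eta=\alpha+\beta^TX-\gamma^TW,\qquad \theta=\beta-\gamma. \tag{4}$$

We may take $\gamma=Vc$ with $\|c\|=O(p^{-1/2})$. Regressing $Y$ on $X$ estimates approximately $\beta$. The bias $\gamma$ is small in Euclidean norm, but $\gamma^TX\approx B_mZ$ is of order one. So the estimated effect of a typical covariate vector is inconsistent.

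By (4), $-c$ is the coefficient of an omitted regressor, $V^TW$. Least squares factor residuals $\hat W=(I-VV^T)X$ satisfy $V^T\hat W=0$. Thus linear factor analysis discards exactly this regressor.

### 2.2 Our Proposed Approach

Suppose the $W_j$ have a common score $\ell$. Since $\hat W=W-VV^TW$ and $\mathbb E\ell'=\mathcal I$, a Taylor expansion gives

$$-\mathcal I^{-1}V^T\ell(\hat W)\approx V^TW-\mathcal I^{-1}V^T\ell(W).$$

The right side has covariance $(1-1/\mathcal I)I_K$, which is also its covariance with $V^TW$. Hence a fraction $1-1/\mathcal I$ of the variance of the omitted regressor can be recovered from $X$, however large $p$ is. This explains (3).

Adding this statistic to the regression is not enough. The unrecovered part still passes through the nonlinear function $b'$ and leaves a bias of order $1/p$.

To remove it, let $\Lambda_j(z)=\log\mathbb Ee^{zW_j}$ and $\zeta=a+\beta^TX$. For any $(a,\beta,\gamma)$, independence gives the exact identity

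$$\mathbb E e^{t^TX+is(\zeta-\gamma^TW)}=\mathbb E e^{t^TX+is\zeta}\,\exp\sum_{j:\gamma_j\ne0}\big\{\Lambda_j(t_j+is\beta_j-is\gamma_j)-\Lambda_j(t_j+is\beta_j)\big\}, \tag{5}$$

provided the arguments lie in a disc where the $\Lambda_j$ are defined. This converts moments involving the hidden index into moments of $X$. Because $\gamma$ is determined only modulo $\ker A^T$, we can support it on coordinates where $\beta_j$ is small. Then $\Lambda_j$ is needed only near the origin, where it is estimable at a parametric rate.

## 3 Parameter Estimation and Inference: S-HIVE

We use the representation

$$b''(x)=\int e^{isx}\nu(ds),\qquad \int e^{\kappa|s|}\,|\nu|(ds)<\infty, \tag{6}$$

where $\nu$ is a complex measure and $\kappa>0$. For linear regression, $\nu$ is the point mass at zero. For logistic regression, $\nu(ds)=s\{2\sinh(\pi s)\}^{-1}ds$. Set $T=\kappa^{-1}\log n$. The tuning parameters are a small frequency $\omega>0$ and an integer $d$.

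### 3.1 Parameter Estimation

Split the data into a pilot fold of size $n_0=\lceil n/\log n\rceil$ and a main fold. Write $\mathbb P_0$ and $\mathbb P_1$ for the two sample averages.

Let $\hat V$ contain the orthonormal eigenvectors of $\mathbb P_0XX^T$ with eigenvalues above $\sqrt p$. Let $q_j$ be the $j$th column of $\hat Q=I-\hat V\hat V^T$, and put $\hat W_j=q_j^TX$. Define $\hat\Lambda_j$ by $\hat\Lambda_j(0)=0$ and

$$\hat\Lambda_j'(z)=\frac1{\hat Q_{jj}}\left\{\frac{\mathbb P_0(\hat W_je^{zX_j})}{\mathbb P_0e^{zX_j}}-\mathbb P_0\hat W_j\right\}. \tag{7}$$

To estimate the scores, consider

$$h(w)=\lambda_0w+\sum_{k=1}^d\{\lambda_k\cos(\omega w/k)+\lambda_{-k}\sin(\omega w/k)\},$$

$$\mathcal Q_d(h;F)=2\,\mathbb E_Fh'-\operatorname{Var}_Fh-d^{-1}\sum_{k\ne0}\lambda_k^2. \tag{8}$$

Let $\hat h_j$ maximize (8) at the empirical law of $\hat W_j$ on the pilot fold. Our instruments are

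$$g(x)=(1,\ x,\ S(x)),\qquad S(x)=\sum_{j=1}^p\hat V_j^T\,\hat h_j(q_j^Tx).$$

Next, let $(\tilde a,\tilde\beta)$ be the pilot-fold maximum likelihood estimator that ignores $Z$. Put $J=\{j:|\tilde\beta_j|\le\log^{-2}n\}$, and let $H$ be $\hat V$ with the rows outside $J$ set to zero. For a trial value $\vartheta=(a,\beta,c)$, set $\gamma=Hc$, $\zeta=a+\beta^Tx$ and

$$\Delta_s(t)=\sum_{j\in J}\big\{\hat\Lambda_j(t_j+is\beta_j-is\gamma_j)-\hat\Lambda_j(t_j+is\beta_j)\big\}.$$

Following (5) and its derivative in $t$, define a linear operator by

$$\mathcal T_se^{t^Tx}=e^{\Delta_s(t)}e^{t^Tx},\qquad \mathcal T_sx=e^{\Delta_s(0)}\{x+\nabla\Delta_s(0)\}.$$

Each coordinate of $g$ is a finite combination of such functions, so $\mathcal T_sg$ is explicit. The corrected mean function is

$$\Phi(x;\vartheta)=b'(\zeta)g(x)+\operatorname{Re}\int_{|s|\le T}e^{is\zeta}\,\frac{\mathcal T_sg(x)-g(x)}{is}\,\nu(ds), \tag{9}$$

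where the integrand at $s=0$ is defined by continuity. We solve

$$\Psi_n(\vartheta):=\mathbb P_1\{\Phi(X;\vartheta)-Yg(X)\}=0 \tag{10}$$

by Newton's method, starting at $(\tilde a,\tilde\beta,0)$. The estimator is $\hat\Theta_m=(\hat\beta-H\hat c)^T$. If any step is undefined, we return zero.

### 3.2 Inference

For the target $\Theta_mv$, put

$$\hat u=\{\nabla\Psi_n(\hat\vartheta)\}^{-T}(0,v,-H^Tv),\qquad \hat\sigma^2=\mathbb P_1\big[b''(\hat a+\hat\beta^TX)\{\hat u^Tg(X)\}^2\big].$$

> **Algorithm 1 (S-HIVE).**
> 1. On the pilot fold, compute $\hat V$, the $\hat\Lambda_j$ and the $\hat h_j$.
> 2. For response $m$, fit the naive GLM on the pilot fold and form $H$.
> 3. On the main fold, solve (10).
> 4. Report $\hat\Theta_mv\pm z\,\hat\sigma/\sqrt n$, where $z$ is the normal quantile for the desired level.

## 4 Statistical Guarantees

The constants $L$ and $K$, the function $b$ and the family $\mathcal F$ below are fixed. The rest of the model, the row $m$ and the unit vector $v$ may vary with $n$. The results hold along every such sequence, and hence uniformly.

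**Assumption 1 (Factor Model).** $\mathbb EZ=0$, $\mathbb EZZ^T=I_K$, $\|Z\|_{\psi_2}\le L$, $\max_j\|A_j\|\le L$ and $\lambda_{\min}(A^TA)\ge p/L$.

**Assumption 2 (Noise).** $Z,W_1,\dots,W_p$ are independent. The law $F_j$ of $W_j$ belongs to a weakly closed family $\mathcal F$ of laws with mean zero, variance one and sub-Gaussian norm at most $L$. Moreover, $N(0,1)\notin\mathcal F$.

**Assumption 3 (GLM).** The function $b''$ is positive on $\mathbb R$ and satisfies (6). For every $m$, $|\alpha_m|+\|\Sigma_X^{1/2}\Theta_m^T\|+\|B_m\|\le L$.

**Assumption 4 (Dimension).** $\log^4n=o(p)$ and $p=o(\sqrt n)$.

Assumption 1 is the usual pervasiveness condition. The bound in Assumption 3 keeps the linear predictor of order one and permits dense coefficients.

Assumption 2 takes the place of $P_B\Theta=0$. Its non-Gaussianity requirement already follows from the bounded covariates assumed by Lee and Ning (Appendix A). Independence of the noise coordinates is stronger than what their proofs use. Proposition 1 shows that it cannot be weakened to zero correlation.

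Let $\bar w=\mathbb Eb''(\eta)$. With $\mathbf x=(1,X,Z)$, the oracle variance is

$$\sigma_{\rm or}^2=(0,v,0)^T\,[\mathbb E\{b''(\eta)\mathbf x\mathbf x^T\}]^{-1}(0,v,0).$$

Let $\mathcal I_d(F)=\max_h\mathcal Q_d(h;F)$, and let $h_j$ be the maximizer at $F_j$. Define

$$\Omega_d=V^T\operatorname{diag}\{\mathcal I_d(F_j)-1\}V,\qquad \Omega_d'=V^T\operatorname{diag}\{\operatorname{Var}h_j(W_j)-1\}V,$$

$$\sigma_d^2=\sigma_{\rm or}^2+\bar w^{-1}\,v^TV\Omega_d^{-1}\Omega_d'\Omega_d^{-1}V^Tv .$$

Our first theorem gives inference centered at the true parameter.

**Theorem 1.** *Suppose Assumptions 1–4 hold. There are $\omega_0(L)>0$ and $d_0(\omega,\mathcal F)<\infty$ such that, for fixed $\omega\in(0,\omega_0]$ and $d\ge d_0$, the Newton iteration converges with probability tending to one, and*

$$\|\Sigma_X^{1/2}(\hat\Theta_m-\Theta_m)^T\|=O_p\big(\sqrt{p/n}\big), \tag{11}$$

$$\sqrt n\,(\hat\Theta_m-\Theta_m)v/\sigma_d\to_dN(0,1),\qquad \hat\sigma/\sigma_d\to_p1. \tag{12}$$

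*The variance $\sigma_d^2$ is bounded away from zero and infinity.*

The rate (11) is that of the oracle, in a norm in which the naive estimator is inconsistent. For a coordinate vector $v$, we have $\sigma_d^2=\sigma_{\rm or}^2+O(1/p)$.

To discuss efficiency in all directions, we distinguish two cases.

* **Regular noise.** The function $\mathcal I$ is finite and continuous on $\mathcal F$. An example is a finite family of laws with finite information. Put $\Omega=V^T\operatorname{diag}\{\mathcal I(F_j)-1\}V$ and
$$\sigma_*^2=\sigma_{\rm or}^2+\bar w^{-1}v^TV\Omega^{-1}V^Tv. \tag{13}$$
* **Irregular noise.** $\mathcal I=\infty$ throughout $\mathcal F$, as for uniform or discrete laws. Put $\sigma_*^2=\sigma_{\rm or}^2$.

A single non-Gaussian law always falls into one of these cases, and then $\sigma_*^2$ equals (3).

**Theorem 2.** *Suppose Assumptions 1–4 hold with regular or irregular noise, and fix $\omega\le\omega_0$. If $d=d_n\to\infty$ sufficiently slowly, then (12) holds with $\sigma_*$ in place of $\sigma_d$.*

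The next theorem shows that this variance cannot be improved.

**Theorem 3.** *Suppose Assumptions 1–4 hold with regular or irregular noise. In the regular case, suppose also that $M=o(p)$ and that $Z$ has a weakly differentiable density with $\mathbb E\|\nabla\log f_Z(Z)\|^2\le L$.*

*Through each such model there is a path, indexed by $t$, that changes only $(\alpha_m,\Theta_m,B_m)$ and has the following property. For every fixed $r>0$ and every estimator $\hat\tau$,*

$$\sup_{|t|\le r/\sqrt n}\mathbb E_t\min\big\{n(\hat\tau-\Theta_m(t)v)^2,\ Cr^2\big\}\ \ge\ \sigma_*^2-\frac{\pi^2}{r^2}-o(1).$$

*The models in this supremum satisfy Assumption 3 with $L+o(1)$ in place of $L$.*

The loss here is bounded, so Theorem 2 matches the bound as $r\to\infty$. The path leaves $A$ and the latent laws unchanged. Thus there is no asymptotic cost to not knowing them.

Finally, we show what happens without Assumption 2.

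**Proposition 1.** *Suppose Assumption 1 holds, and that $(Z,V^TW)$ is standard Gaussian and independent of $(I-P_A)W$. Let $\Gamma=A^T\Sigma_X^{-1}$. Then $(\Theta,B)$ and $(\Theta+2B\Gamma,-B)$ generate the same law of $(X,Y)$. Consequently, for all $n$ and $M$, every estimator of $\Theta_mv$ errs by at least $\|P_Av\|/(C\sqrt p)$ with probability at least $1/2$, at some parameter satisfying Assumption 3.*

The matrix $B\Gamma$ is the first-order bias of Lee and Ning. With Gaussian factors and noise, as in their simulations, some restriction such as $P_B\Theta=0$ is therefore necessary. The proposition also covers uncorrelated noise with non-Gaussian marginals, because it places no further condition on the law of $(I-P_A)W$.

## 5 Discussion

With independent non-Gaussian noise, dense hidden confounding can be removed from a GLM one response at a time. Its whole asymptotic cost is the second term of (13), which is confined to $K$ directions.

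The results have limits. We keep $K$ fixed, whereas Lee and Ning let it grow, and we do not cover fixed $p$. Condition (6) excludes Poisson regression. We have not given a data-driven choice of $(\omega,d)$ or studied finite-sample performance. Finally, when $M$ is at least of order $p$, the responses carry substantial information about $Z$. Theorems 1 and 2 remain valid there, but we have not determined the efficiency bound along the loadings for regular noise.

# Appendix

## A Remarks on the Assumptions

If $|X_j|\le C_0$, then $W_j=\mathbb E(X_j\mid W)$ also lies in $[-C_0,C_0]$. The standardized laws on this interval form an admissible family $\mathcal F$. In addition, $\|A_j\|\le C_0$.

By (6), $b''$ and $b'''$ are bounded. Given $(X,Z)$, the residual $Y-b'(\eta)$ has cumulant function $b(\eta+t)-b(\eta)-tb'(\eta)\le Ct^2$, so it is conditionally sub-Gaussian.

Put $\tilde X=(1,\Sigma_X^{-1/2}X)$. For a unit vector $u$, both $u^T\tilde X$ and $\eta$ have the form

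$$y_0+x^TZ+y^TW,\qquad |y_0|+\|x\|+\|y\|+\|A^Ty\|\le C. \tag{14}$$

Hence they have bounded sub-Gaussian norms, and $\|P_Ay\|\le Cp^{-1/2}$. Assumption 1 also gives $\max_j\|V_j\|\le Cp^{-1/2}$.

Define $G=\mathbb E\{b''(\eta)\tilde X\tilde X^T\}$. For a large constant $t$, the Cauchy–Schwarz inequality gives $\mathbb E[(u^T\tilde X)^21\{|\eta|\le t\}]\ge1/2$. Since $b''$ is positive and continuous, the eigenvalues of $G$ and the number $\bar w$ lie in $[C^{-1},C]$.

## B Collection of Proofs

Choose $\omega_0(L)$ so that $\mathbb Ee^{zX_j}$ and $\mathbb Ee^{zW_j}$ are within $1/2$ of one for all complex $|z|\le3\omega_0$. Constants may depend on fixed $\omega$ and $d$. Put

$$\epsilon=p^{1/4}n^{-1/2}\log n .$$

Assumption 4 gives $\sqrt p\,\epsilon\to0$ and $\epsilon p^{-1/2}=o(n^{-1/2})$.

**Lemma 1 (Score approximation).** *For $F\in\mathcal F$, the criterion (8) is uniformly strongly concave in the coefficients. Its maximizer $h$ has uniformly bounded coefficients and, for $W\sim F$, satisfies*

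$$\mathbb E\{Wh(W)\}=1,\qquad 1\le\operatorname{Var}h(W)\le\mathbb Eh'(W)=\mathcal I_d(F). \tag{15}$$

*The function $\mathcal I_d$ is continuous on $\mathcal F$ and increases to $\mathcal I$. For all large $d$, $\min_{\mathcal F}\mathcal I_d>1$. If $\mathcal I(F)<\infty$, then $\operatorname{Var}_F(h-\ell)\le\mathcal I(F)-\mathcal I_d(F)$.*

*Proof.* Strong concavity follows from $|\lambda_0|\le(\operatorname{Var}h)^{1/2}+\sum_{k\ne0}|\lambda_k|$. The coefficients of the quadratic criterion are bounded, and they are continuous in $F$ by uniform integrability. This gives boundedness of the maximizer and continuity of $\mathcal I_d$.

Differentiating in $\lambda_0$ gives $\mathbb E(Wh)=1$, so $\operatorname{Var}h\ge1$. Differentiating in the scale of $h$ shows that $\mathbb Eh'$ equals the variance plus the penalty. This proves (15).

The values $\mathcal I_d$ increase to $\mathcal I_\infty=\sup(2\mathbb Eh'-\operatorname{Var}h)$, where the supremum is over the span of all the basis functions. If $\mathcal I<\infty$, integration by parts gives

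$$2\mathbb Eh'-\operatorname{Var}h=\mathcal I-\operatorname{Var}(h-\ell).$$

This proves $\mathcal I_\infty\le\mathcal I$ and the last claim of the lemma.

Conversely, suppose $\mathcal I_\infty<\infty$. Then $(\mathbb Eh')^2\le\mathcal I_\infty\operatorname{Var}h$ on the span. By the Riesz theorem, there is a centered $l$ with $\mathbb El^2\le\mathcal I_\infty$ and $\mathbb Eh'=\mathbb E(lh)$. Thus

$$iu\,\mathbb Ee^{iuW}=\mathbb E\{l(W)e^{iuW}\}$$

at $u=\omega/k$ for every $k$. Both sides are entire, so they agree everywhere. The distributional derivative of the measure $F$ is therefore $-l\,dF$. It follows that $F$ has an absolutely continuous density with score $l$, and $\mathcal I\le\mathcal I_\infty$.

Finally, $\mathbb E\{W\ell(W)\}=1$ implies $\mathcal I>1$ unless $\ell(w)=w$, which is the Gaussian case. The increasing open sets $\{\mathcal I_d>1\}$ thus cover the compact set $\mathcal F$, so one of them equals $\mathcal F$. ∎

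We take $d_0$ from this lemma. For $d\ge d_0$, we have $\Omega_d\succeq C^{-1}I_K$ and $0\preceq\Omega_d'\preceq\Omega_d$.

Whenever $A^TH$ is invertible, define

$$c_0=(A^TH)^{-1}B_m^T,\qquad \beta_0=\theta+Hc_0,\qquad\vartheta_0=(\alpha,\beta_0,c_0).$$

By (4), the function $\eta_\vartheta=a+\beta^TX-c^TH^TW$ equals $\eta$ exactly at $\vartheta_0$.

**Lemma 2 (Pilot estimates).** *With probability tending to one, the following hold, with deterministic $o(\cdot)$ terms and a suitable choice of the basis $V$.*

*(a) $\hat V$ has $K$ columns, $\max_j\|\hat V_j\|\le Cp^{-1/2}$, $\max_j\|q_j\|_1\le C$, $\max_j\|q_j^TA\|\le C\epsilon$ and $\|\hat V-V\|=o(1)$.*

*(b) For all $j$, $\hat\Lambda_j'(0)=\Lambda_j'(0)=0$. On $|z|\le2\omega$, $|\Lambda_j''|\le C$ and $|\hat\Lambda_j''-\Lambda_j''|\le C\epsilon$.*

*(c) The coefficients of $\hat h_j-h_j$ are $o(1)$, uniformly in $j$.*

*(d) $\|H-V\|=o(1)$, $\|c_0\|\le Cp^{-1/2}$, $\max_{j\in J}|\beta_{0j}|\le2\log^{-2}n$, and*

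$$|\tilde a-\alpha|+\|\Sigma_X^{1/2}(\tilde\beta-\beta_0)\|=o(\log^{-2}n).$$

*Proof.* Consider the pairwise products of coordinates of $(X,W,Z)$, the functions $e^{zX_j}$, $W_le^{zX_j}$ and $Z_ke^{zX_j}$, and the functions of $W_j$ whose means enter (8). There are $O(p^2)$ of them, and their eighth moments are bounded for $|z|\le4\omega$.

Rosenthal's inequality gives $\mathbb E|(\mathbb P_0-\mathbb E)f|^8\le Cn_0^{-4}$ for each. Cauchy's formula on $|z|=4\omega$ extends this bound to the supremum over $|z|\le3\omega$. Hence all these deviations are at most $\epsilon$, except with probability $Cp^2n_0^{-4}\epsilon^{-8}\to0$. We work on this event.

(a) Let $\hat\Sigma=\mathbb P_0XX^T$ and $E=\hat\Sigma-\Sigma_X$. Then $\|E\|\le p\epsilon=o(\sqrt p)$. By Weyl's inequality, exactly $K$ eigenvalues of $\hat\Sigma$ exceed $\sqrt p$, and they are of order $p$. The inequality $\lambda_K(\hat\Sigma)\|\hat V_j\|^2\le\hat\Sigma_{jj}$ bounds the rows of $\hat V$, and hence also $\|q_j\|_1$.

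Next, $\hat V^TAA^T\hat V=\hat V^T(\hat\Sigma-E-I)\hat V\succeq(p/C)I_K$. Since $\hat Q\hat\Sigma\hat V=\hat Q\hat V=0$, we have

$$\hat QA=-\hat QE\hat V(A^T\hat V)^{-1}.$$

As $\|q_j^TE\|\le C\sqrt p\,\epsilon$, each row of $\hat QA$ has norm at most $C\epsilon$. Thus $\|\hat QA\|=o(1)$, which gives the last claim of (a).

(b) We have $\hat W_j=q_j^TW+q_j^TAZ$. By independence,

$$\mathbb E(W_le^{zX_j})=1\{l=j\}\,\Lambda_j'(z)\,\mathbb Ee^{zX_j}.$$

Part (a) therefore gives $\mathbb P_0(\hat W_je^{zX_j})=\hat Q_{jj}\Lambda_j'(z)\mathbb Ee^{zX_j}+O(\epsilon)$ on $|z|\le3\omega$. The denominators in (7) are bounded away from zero, so $|\hat\Lambda_j'-\Lambda_j'|\le C\epsilon$ there. Cauchy's estimate gives (b).

(c) By (a), $\mathbb P_0(\hat W_j-W_j)^2\le C\epsilon^2+Cp^{-1}\|\mathbb P_0WW^T\|=o(1)$. Hence the coefficients of the empirical criterion converge to those of $\mathcal Q_d(\cdot\,;F_j)$, uniformly in $j$. Strong concavity gives (c).

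(d) Let $\bar\gamma=A(A^TA)^{-1}B_m^T$ and $\bar\zeta=\alpha+(\theta+\bar\gamma)^TX=\eta+\bar\gamma^TW$. Use $\tilde X$ as the regressor in the naive likelihood. The score at $\bar\zeta$ has a mean of norm at most $C\|\bar\gamma\|\le Cp^{-1/2}$, and fluctuations of order $\sqrt{p/n_0}$.

By the argument in Appendix A and by Lemma 5, with probability tending to one the negative Hessian is bounded below at this point and is $C$-Lipschitz. By concavity, the maximizer lies within $O_p(p^{-1/2}+\sqrt{p/n_0})=o_p(\log^{-2}n)$ of the point.

In particular, $\|\tilde\beta\|\le C$, so $|J^c|\le C\log^4n=o(p)$. Therefore $\|H-\hat V\|=o(1)$ and $\|(A^TH)^{-1}\|\le Cp^{-1/2}$. Finally, $Hc_0-\bar\gamma$ lies in $\ker A^T$. Its $\Sigma_X$-norm thus equals its Euclidean norm, which is $O(p^{-1/2})$. The remaining claims follow. ∎

Until the end of the proof of Theorem 1, we condition on a pilot fold satisfying Lemma 2. The Newton iterates and $\hat\sigma$ are invariant under invertible linear changes of the parameters and instruments. We therefore use the coordinates

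$$\vartheta=(a,\Sigma_X^{1/2}\beta,c),\qquad g=(\tilde X,\ S-\mathbb ES),\qquad R=\nabla_\vartheta\eta_\vartheta=(\tilde X,\ -H^TW).$$

The vector $g$ has bounded sub-Gaussian norm. Indeed, the $\hat h_j$ are uniformly Lipschitz, so

$$\|S-\hat V^T\hat h(W)\|\le C\|\hat W-W\|\le C(\|Z\|+\|\hat V^TW\|),$$

and $\hat V^T\hat h(W)$ is a sum of independent terms whose centered version is sub-Gaussian.

For a vector $u$ whose first $p+1$ coordinates are $u_1$, write $[u]=1+|u_1^T\tilde X|+\|S-\mathbb ES\|$.

**Lemma 3 (The correction).** *There is a ball $\mathcal B$ about $\vartheta_0$, with radius of order $\log^{-2}n$, such that the following hold for all unit vectors $u,w,w'$.*

*(a) On $\mathcal B$, $|u^T\partial_w\Phi|\le C[u][w]$ and $|u^T\partial_w\partial_{w'}\Phi|\le C[u][w][w']$.*

*(b) $\|u^T\{\Phi(X;\vartheta_0)-b'(\eta)g\}\|_{L^2}\le Cp^{-1/2}$.*

*(c) $\|\mathbb E\{\Phi(X;\vartheta_0)-Yg\}\|=o(n^{-1/2})$ and $\|\mathbb E\nabla\Phi(X;\vartheta_0)-\mathbb E\{b''(\eta)gR^T\}\|=o(1)$.*

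*Proof.* Fix $|s|\le T$. Let $\vartheta$ range over the complex ball about $\vartheta_0$ of radius $\rho/(1+s^2)$, where $\rho$ is a small constant. By Lemma 2(d) and $T^2p^{-1/2}\to0$, on this ball

$$(1+s^2)\|c\|\le C,\qquad |\gamma_j|\le C\|c\|p^{-1/2},\qquad \max_{j\in J}|s|(|\beta_j|+|\gamma_j|)\le\omega.$$

For $\|t\|_\infty\le\omega$, every argument in $\Delta_s(t)$ thus lies in the disc of Lemma 2(b). That lemma gives

$$|\Delta_s(0)|\le Cs^2\sum_j|\gamma_j|(|\beta_j|+|\gamma_j|)\le Cs^2\|c\|,\qquad \Big|\frac{\partial\Delta_s(t)}{\partial t_j}\Big|\le \frac{C|s|\,\|c\|}{\sqrt p}. \tag{16}$$

Write $\hat h_j(w)=\lambda_{j0}w+\sum_{0<|k|\le d}\lambda_{jk}e^{i\omega w/k}$, with bounded coefficients. By the definition of $\mathcal T_s$,

$$\mathcal T_sg=e^{\Delta_s(0)}\Big\{g+\big(0,\ \Sigma_X^{-1/2}\nabla\Delta_s(0),\ \hat V^T\chi\big)\Big\},$$

where

$$\chi_j=\lambda_{j0}\,q_j^T\nabla\Delta_s(0)+\sum_{0<|k|\le d}\lambda_{jk}\,e^{i\omega q_j^Tx/k}\big\{e^{\Delta_s(i\omega q_j/k)-\Delta_s(0)}-1\big\}.$$

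Since $\|q_j\|_\infty\le1$ and $\|q_j\|_1\le C$, (16) gives $|\chi_j|\le C|s|\,\|c\|p^{-1/2}$ for every real $x$. Consequently,

$$\frac{\mathcal T_sg-g}{is}=f_s(\vartheta)\,g+N_s(x;\vartheta),\qquad |f_s|+\sup_x\|N_s\|\le C(1+|s|)\|c\|, \tag{17}$$

where the scalar $f_s$ and the vector $N_s$ are holomorphic in $\vartheta$. By Cauchy's estimate, their first two derivatives in unit directions are at most $C(1+s^2)^2$ on the ball of half the radius.

Let $\mathcal B$ be the real ball of radius $\rho/\{2(1+T^2)\}$. All moments of $|\nu|$ are finite, so differentiating (9) gives (a). Part (b) follows from (17) and the bound $|b'(\zeta)-b'(\eta)|\le C|c_0^TH^TW|$ at $\vartheta_0$.

For (c), define $f_s^0$ and $N_s^0$ with $\Lambda_j$ in place of $\hat\Lambda_j$. The function $\Delta_s$ is linear in the $\hat\Lambda_j$, so its change obeys (16) with an extra factor $\epsilon$. Hence $f_s-f_s^0$ and $N_s-N_s^0$ obey the bound in (17), and the derivative bounds, with an extra factor $\epsilon$.

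By (6), $b'(x)-b'(y)=\int(e^{isx}-e^{isy})(is)^{-1}\nu(ds)$. Combining this with (5), we obtain for $\vartheta\in\mathcal B$

$$\begin{aligned}\mathbb E\{\Phi(X;\vartheta)-b'(\eta_\vartheta)g\}={}&\operatorname{Re}\int_{|s|\le T}\mathbb E\big[e^{is\zeta}\{(f_s-f_s^0)g+N_s-N_s^0\}\big]\nu(ds)\\&-\operatorname{Re}\int_{|s|>T}\mathbb E\Big[\frac{e^{is\eta_\vartheta}-e^{is\zeta}}{is}\,g\Big]\nu(ds).\end{aligned}$$

Note that $\|\mathbb E(\xi g)\|\le C\|\xi\|_{L^2}$ for any scalar variable $\xi$. At $\vartheta_0$, the first integral is therefore $O(\epsilon p^{-1/2})$ and its derivative is $O(\epsilon)$. The second integrand and its derivative are bounded, and $|\nu|(|s|>T)\le C/n$. This proves (c). ∎

**Lemma 4 (Decoupling).** *Let $U=\sum_j\phi_j(W_j)$ have fixed dimension, where $\mathbb E\phi_j(W_j)=0$ and $\|\phi_j(W_j)\|_{\psi_2}\le Cp^{-1/2}$. Suppose that the columns of $\mathbb E(WU^T)$ lie in the column space of $A$. Then*

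$$\|\mathbb E\{b''(\eta)\tilde XU^T\}\|\to0,\qquad \mathbb E\{b''(\eta)UU^T\}-\bar w\,\mathbb E(UU^T)\to0.$$

*Proof.* Take any sequence of unit vectors $u$, and write $\eta$ and $u^T\tilde X$ in the form (14). Call $j$ large if $|y_j|>p^{-1/4}$ in either representation. There are $O(\sqrt p)$ large indices, and they contribute $O(p^{-1/4})$ to $U$ in $L^2$.

The contributions of the other indices to $(U,\eta,u^T\tilde X)$ satisfy Lyapunov's condition. They are independent of $Z$ and of the large coordinates. The covariance of the first contribution with either of the other two is $y^T\mathbb E(WU^T)+o(1)$, which tends to zero because $\|P_Ay\|\to0$.

Hence, in every subsequential weak limit, $U$ is centered and independent of $(\eta,u^T\tilde X)$. The sub-Gaussian bounds give uniform integrability, and both claims follow. ∎

### B.1 Proof of Theorem 1

*Step 1: the Jacobian and the variance.* Put $\delta=\hat W-W=\hat QAZ-\hat V\hat V^TW$. By Lemma 2(a), $\|\delta_j\|_{\psi_2}\le Cp^{-1/2}$. Taylor's theorem gives

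$$S=\hat V^T\hat h(W)+\hat V^T\operatorname{diag}\{\hat h_j'(W_j)\}\,\delta+O\Big(p^{-1/2}\sum_j\delta_j^2\Big).$$

The last term is $O(p^{-1/2})$ in $L^2$, and $\|\hat QA\|\to0$. The matrix $\hat V^T\operatorname{diag}\{\hat h_j'(W_j)\}\hat V$ is a sum of $p$ independent terms of size $O(1/p)$. By Lemma 2 and (15), it equals $I+\Omega_d+o(1)$ in $L^4$. Therefore

$$S-\mathbb ES=U_2-(I+\Omega_d)U_1+o_{L^2}(1),\qquad H^TW=U_1+o_{L^2}(1),$$

where $U_1=V^TW$ and $U_2=V^T\{h(W)-\mathbb Eh(W)\}$.

By (15), $\mathbb E(WU_1^T)=\mathbb E(WU_2^T)=V$ and $\mathbb E(U_2U_2^T)=I+\Omega_d'$. Apply Lemma 4 to $(U_1,U_2)$ and use Lemma 3(c). Up to $o(1)$ in operator norm,

$$\begin{aligned}D:=\mathbb E\nabla\Phi(X;\vartheta_0)&=\operatorname{diag}(G,\ \bar w\,\Omega_d),\\ \Xi:=\mathbb E\{b''(\eta)gg^T\}&=\operatorname{diag}\{G,\ \bar w(\Omega_d^2+\Omega_d')\},\\ \mathbb E\{b''(\eta)RR^T\}&=\operatorname{diag}(G,\ \bar wI_K).\end{aligned}$$

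In particular, $\|D^{-1}\|\le C$.

The target is $e^T\vartheta_0$, where $e=(\tilde v,-H^Tv)$ and $\tilde v=(0,\Sigma_X^{-1/2}v)$. Since $R$ is an invertible linear transform of $(1,X,Z)$, the third matrix is the oracle information. Thus

$$\sigma_{\rm or}^2=\tilde v^TG^{-1}\tilde v+\bar w^{-1}\|V^Tv\|^2+o(1),\qquad e^TD^{-1}\Xi D^{-T}e=\sigma_d^2+o(1). \tag{18}$$

Both variances are of order one, because $\|(I-P_A)v\|\le\|\tilde v\|\le1$.

*Step 2: the root.* Lemma 3(b) and (c) give $\|\Psi_n(\vartheta_0)\|=O_p(\sqrt{p/n})$. Lemma 3(a) and Lemma 5 give $\|\nabla\Psi_n(\vartheta_0)-D\|=O_p(\sqrt{p/n})$. With Hölder's inequality, they also show that $\nabla\Psi_n$ is $C$-Lipschitz on $\mathcal B$ with probability tending to one.

The radius of $\mathcal B$ tends to zero and is much larger than $\sqrt{p/n}$. Hence, with probability tending to one, $\vartheta\mapsto\vartheta-D^{-1}\Psi_n(\vartheta)$ is a contraction of $\mathcal B$ into itself. So (10) has a unique root $\hat\vartheta$ in $\mathcal B$, and

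$$\|\hat\vartheta-\vartheta_0\|=O_p(\sqrt{p/n}),\qquad \hat\vartheta-\vartheta_0=-D^{-1}\Psi_n(\vartheta_0)+O_p(p/n). \tag{19}$$

Within $\mathcal B$, a Newton step takes an error $x$ to an error at most $Cx^2$. By Lemma 2(d), the starting error is $o_p(\log^{-2}n)$. The iterates therefore stay in $\mathcal B$ and converge to $\hat\vartheta$.

*Step 3: normality.* Put $u=D^{-T}e$, which is bounded and nonrandom given the pilot fold. By Lemma 3(b) and (c), $u^T\mathbb P_1\{\Phi(X;\vartheta_0)-b'(\eta)g\}=o_p(n^{-1/2})$. Since $p=o(\sqrt n)$, (19) gives

$$e^T(\hat\vartheta-\vartheta_0)=\mathbb P_1\big[\{Y-b'(\eta)\}\,u^Tg\big]+o_p(n^{-1/2}). \tag{20}$$

The summands are centered, with variance $u^T\Xi u$ and bounded third moments. The main fold has $n\{1-o(1)\}$ observations. Lyapunov's theorem and (18) prove the first part of (12).

The expansion (20) holds for any bounded $e$, so $\|\hat c-c_0\|=O_p(n^{-1/2})$. Together with (19) and $\|\Sigma_X^{1/2}H\|\le C\sqrt p$, this proves (11).

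*Step 4: variance estimation.* Step 2 gives $\|\nabla\Psi_n(\hat\vartheta)-D\|=o_p(1)$. Let $\zeta_0=\alpha+\beta_0^TX$. By Lemma 5 and the Lipschitz property of $b''$,

$$\big\|\mathbb P_1\{b''(\hat a+\hat\beta^TX)gg^T\}-\mathbb E\{b''(\zeta_0)gg^T\}\big\|=O_p(\sqrt{p/n}).$$

The expectation differs from $\Xi$ by $O(p^{-1/2})$. Hence $\hat\sigma^2=\sigma_d^2+o_p(1)$.

All bounds are uniform over pilot folds satisfying Lemma 2, and $\sigma_d$ does not depend on the choice of $V$. The conclusions therefore hold unconditionally. ∎

### B.2 Proof of Theorem 2

For regular noise, Dini's theorem gives $\mathcal I_d\to\mathcal I$ uniformly on $\mathcal F$. By Lemma 1, $\operatorname{Var}(h_j-\ell_j)\to0$ uniformly as well. Thus $\Omega_d$ and $\Omega_d'$ both converge uniformly to $\Omega$.

For irregular noise, Dini's theorem gives $1/\mathcal I_d\to0$ uniformly. Hence $0\preceq\Omega_d^{-1}\Omega_d'\Omega_d^{-1}\preceq\Omega_d^{-1}\to0$.

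In both cases $\sigma_d^2-\sigma_*^2\to0$ as $d\to\infty$, uniformly over the models. For each fixed $d\ge d_0$, the convergence in (12) is uniform over the models. A diagonal argument completes the proof. ∎

### B.3 Proof of Theorem 3

Consider regular noise first. Put

$$\xi_1=G^{-1}\tilde v,\qquad \xi_2=-\bar w^{-1}(I+\Omega^{-1})V^Tv,\qquad \dot\eta=\xi_1^T\tilde X-\xi_2^TV^T(X-AZ).$$

Both $\xi_1$ and $\xi_2$ are bounded. Define the path by $\eta_t=\eta+t\dot\eta$, which is again of the form (1). For $|t|\le r/\sqrt n$, the parameters move by $O(r\sqrt{p/n})$ in the norm of Assumption 3. The target is linear in $t$, with slope

$$\varsigma=\tilde v^TG^{-1}\tilde v+\bar w^{-1}v^TV(I+\Omega^{-1})V^Tv=\sigma_*^2+o(1)$$

by (18). We now bound the Fisher information $\mathcal J(t)$ of one observation $(X,Y)$.

Let $\varepsilon_k=Y_k-b'(\eta_k)$, computed at parameter $t$. The score of the observed data is $\mathbb E_t(\varepsilon_m\dot\eta\mid X,Y)$. We may add to $\varepsilon_m\dot\eta$ any variable with conditional mean zero.

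To construct one, write the joint density as

$$f(x,y,z)=f_Z(z)\prod_jf_j(x_j-A_jz)\prod_ke^{y_k\eta_k-b(\eta_k)}.$$

Let $\delta\in\mathbb R^K$ solve $A\delta=V(I+\Omega)^{-1}\xi_2$, so that $\|\delta\|\le Cp^{-1/2}$. Differentiate in $z$ along $\delta$, holding $(x,y)$ fixed, and set

$$N=\frac{\partial_\delta(\varepsilon_mf)}{f}=\varepsilon_m\Big\{(A\delta)^T\ell(W)+\delta^T\nabla\log f_Z(Z)+\sum_k\varepsilon_kB_k\delta\Big\}-b''(\eta_t)B_m\delta .$$

Both $\varepsilon_mf$ and its weak derivative are integrable. Integrating over $z$ therefore gives $\mathbb E_t(N\mid X,Y)=0$.

By conditional independence of the responses, the terms of $N$ other than $\varepsilon_m(A\delta)^T\ell(W)$ have $L^2$ norm $O(\sqrt{M/p})=o(1)$. Jensen's inequality now gives

$$\mathcal J(t)\le\mathbb E_t(\varepsilon_m\dot\eta+N)^2=\mathbb E\big\{b''(\eta_t)(\xi_1^T\tilde X-\xi_2^TU)^2\big\}+o(1),$$

where $U=V^TW-(I+\Omega)^{-1}V^T\ell(W)$. Since $\mathbb E(W_j\ell_j)=1$ and $\mathbb E\ell_j^2=\mathcal I(F_j)$,

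$$\mathbb E(UU^T)=I-(I+\Omega)^{-1}=(I+\Omega^{-1})^{-1}.$$

The conclusions of Lemma 4 hold for this $U$. To see this, apply the lemma with $h_j-\mathbb Eh_j$ in place of $\ell_j$, and then let $d\to\infty$. The $L^2$ error tends to zero uniformly by Section B.2, and $b''$ is bounded.

Also $\|\eta_t-\eta\|_{L^2}\to0$, so $G$ and $\bar w$ change by $o(1)$ along the path. Hence, uniformly in $|t|\le r/\sqrt n$,

$$\mathcal J(t)\le\xi_1^TG\xi_1+\bar w\,\xi_2^T(I+\Omega^{-1})^{-1}\xi_2+o(1)=\varsigma+o(1).$$

For irregular noise, replace $\Omega^{-1}$ by zero and take $N=0$ and $U=V^TW$. The same bound then follows directly from Lemma 4.

Finally, project $\hat\tau$ onto the interval of possible target values. This does not increase the error, and it makes the scaled squared error at most $4r^2\varsigma^2\le Cr^2$. By Lemma 6, the maximal scaled risk of the projected estimator is at least

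$$\frac{\varsigma^2}{\varsigma+o(1)+\pi^2/r^2}\ \ge\ \sigma_*^2-\frac{\pi^2}{r^2}-o(1).\qquad∎$$

### B.4 Proof of Proposition 1

The vector $Z-\Gamma X$ is a linear function of $(Z,V^TW)$ and is uncorrelated with $V^TX$. It is therefore centered Gaussian and independent of $X$. Thus $Z'=2\Gamma X-Z$ satisfies $(X,Z')=_d(X,Z)$, while

$$\Theta X+BZ=(\Theta+2B\Gamma)X-BZ'.$$

This proves the first claim.

For the second, take zero intercepts and $\Theta=-B\Gamma$. Let $B_m^T$ have length $L/2$ and be parallel to $\Gamma v$, and set the other rows of $B$ to zero. Both parameter values satisfy Assumption 3, because $\Gamma\Sigma_X\Gamma^T\preceq I_K$. Their targets differ by

$$L\|\Gamma v\|=L\|(A^TA+I)^{-1}A^Tv\|\ge\|P_Av\|/(C\sqrt p).$$

An estimator has the same law under both, and it is always at least half this distance from one of the two targets. ∎

## C Other Useful Inequalities

**Lemma 5.** *Let $\mathbb P_N$ average over $N$ independent copies, where $p\to\infty$ and $p=o(N^{2/3})$. Let $\xi$ be a random vector of dimension $O(p)$ with bounded sub-Gaussian norm. Let $\Upsilon$ be a random matrix of dimension $O(p)$ such that $u^T\Upsilon w$ has bounded sub-exponential norm for all unit $u,w$. Then, with probability tending to one,*

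$$\sup_{\|u\|=1}\mathbb P_N|u^T\xi|^3\le C,\qquad\|\mathbb P_N\Upsilon-\mathbb E\Upsilon\|\le C\sqrt{p/N}.$$

*Proof.* Let $0<a\le1$. The average of $N$ independent centered variables with bounded $\psi_a$ norms exceeds $t$ in absolute value with probability at most $2\exp[-C^{-1}\min\{Nt^2,(Nt)^a\}]$ (Götze et al., 2021).

Apply this with $a=2/3$ and $t=1$ to $|u^T\xi|^3$, and with $a=1$ and $t=C\sqrt{p/N}$ to $u^T\Upsilon w$. Take a union bound over $1/4$-nets, which have $e^{O(p)}$ points. The bounds extend to the spheres because $(\mathbb P_N|u^T\xi|^3)^{1/3}$ is a seminorm and the second expression is bilinear. ∎

**Lemma 6 (van Trees inequality; Gill and Levit, 1995).** *Consider densities that are absolutely continuous in $t\in[-t_0,t_0]$ and have Fisher information at most $\bar{\mathcal J}$. Every estimator $\hat t$ based on $n$ independent observations satisfies*

$$\sup_{|t|\le t_0}\mathbb E_t(\hat t-t)^2\ge\big(n\bar{\mathcal J}+\pi^2/t_0^2\big)^{-1}.$$
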